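# On the well-posedness of semi-infinite set optimization problems under all convex constraints at once

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far conditions on the objective map alone can guarantee the generalized well-posedness of semi-infinite set optimization problems on a compact convex domain. We first show that every continuous compact-valued objective is a uniform limit of objectives that are well-posed on all compact convex feasible sets at once and, in finite dimensions, on all compact semialgebraic ones. The approximations can have any concave modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$. Next, for single-valued problems with two criteria on finite-dimensional domains of dimension at least two, we prove that this restriction is exact: Lipschitz objectives with the same property are nowhere dense. Finally, we give a quadratic objective in two variables near which no continuous objective is well-posed on all compact feasible sets, or sequentially well-posed on all convex ones. In dimension at least two, and for objectives with pairwise nonequivalent values, well-posedness on all compact feasible sets is equivalent to the converse property.

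**Keywords** Semi-infinite set optimization · Efficient solution · Global well-posedness · Converse property · Modulus of continuity

**Mathematics Subject Classification** 49J53 · 49K40 · 90C29 · 90C34

## 1 Introduction

Well-posedness asks that almost optimal points be close to optimal ones. The idea goes back to Tykhonov (1966), and Zolezzi (1996) extended it to perturbed problems. For set optimization in the sense of Kuroiwa (1998), global versions were studied by Zhang et al. (2009), Long and Peng (2013) and Crespi et al. (2018), among others. The version considered here forces the efficient set to be closed, which continuity and compactness do not ensure. Indeed, Zaslavski (2006) found a dense class of vector problems with nonclosed sets of minimal values.

The feasible set of a semi-infinite problem is often known only implicitly. It is therefore desirable to have a condition on the objective that works whatever the constraints are. Two kinds of conditions have been used. The first is strict generalized convexity, which makes efficient and weakly efficient solutions coincide on convex sets (Han and Huang 2017). Gorno and Rivello (2020) use a related condition for incomplete preferences. The second is the converse property (Xu and Li 2014; Anh et al. 2020), with which Duy and Long (2023) proved well-posedness without convexity of the objective. Density theorems are also available, such as those of Rocca (2021) for a pointwise notion, but they keep the feasible set fixed.

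Our aim is to determine how far the results of Duy and Long (2023) can be extended on a compact convex domain.

- **Convex constraints.** In dimension at least two, the converse property allows only problems in which every feasible point is efficient or an ideal point exists (Remark 3). Nevertheless, under the convexity and Slater assumptions that Duy and Long place on the constraints, generalized well-posedness holds for a *dense* class of continuous compact-valued objectives. Each member works for all these constraints simultaneously (Theorem 3 and Corollary 4).
- **Regularity.** The members of this class can have any concave modulus $\omega$ with $\omega(t)/t\to\infty$. A Lipschitz objective on a domain in $\mathbb R^n$ with the same property must instead satisfy a first-order convexity condition at almost every nondegenerate point (Theorem 5). In dimension at least two, the threshold is therefore exact for our approximation scheme, and for arbitrary single-valued approximations with two criteria (Corollary 9).
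- **Other constraints and notions.** In dimension at least two, density fails for arbitrary compact feasible sets and for the sequential notion (Proposition 8). For arbitrary compact feasible sets and objectives with pairwise nonequivalent values, the converse property cannot be weakened at all (Theorem 7).

We do not decide whether Lipschitz approximation is possible when general set-valued approximations, or three or more criteria, are allowed.

Section 2 collects the definitions. Section 3 contains the construction, and Sect. 4 establishes its limits.

## 2 Preliminaries

Let $A$ be a nonempty compact convex subset of a Banach space $\mathbb X$. Let $C\subset\mathbb R^l$, $l\ge2$, and $K\subset\mathbb R^m$ be closed, convex, pointed and solid cones, and let $C^*$ be the positive dual cone of $C$. We write $H$ for the Hausdorff distance, $B[x,r]$ for a closed ball and $\mathbb B$ for the closed unit ball of $\mathbb R^l$. Fix $e\in\operatorname{int}C$ with $\mathbb B\subset e-C$.

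For nonempty compact sets $B_1,B_2\subset\mathbb R^l$, put
$$B_1\preceq B_2\iff B_1\subset B_2-C,\qquad B_1\prec B_2\iff B_1\subset B_2-\operatorname{int}C.$$
We write $B_1\sim B_2$ if $B_1\preceq B_2\preceq B_1$. The choice of $e$ gives
$$H(B_1,B_2)\le\delta\ \Longrightarrow\ B_1\preceq B_2+\delta e.\tag{1}$$
With respect to $H$, the relation $\preceq$ is closed and $\prec$ is open. For $\xi\in C^*\setminus\{0\}$, the function $s_\xi(B)=\max_{a\in B}\langle\xi,a\rangle$ is Lipschitz, nondecreasing for $\preceq$ and strictly increasing for $\prec$.

An *objective* is an $H$-continuous map $F:A\rightrightarrows\mathbb R^l$ with nonempty compact values. For $f:A\times T\to\mathbb R^m$, we consider
$$\text{Minimize }F(x)\text{ subject to }x\in\Omega(f)=\{x\in A:f(x,t)\in-K\ \ \forall t\in T\}.\tag{SISP}$$
Only nonempty compact feasible sets $\Omega$ are considered.

We say that $y$ *dominates* $x$ if $F(y)\preceq F(x)$. It does so *properly* if also $F(y)\not\sim F(x)$, and *strictly* if $F(y)\prec F(x)$. Strict domination is proper. A feasible point is *efficient* if no feasible point dominates it properly, and *weakly efficient* if none dominates it strictly. The efficient set is denoted by $\operatorname{Eff}(F,\Omega)$. A point is *ideal* if it dominates every point of $A$.

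**Definition 1** (Duy and Long 2023) The problem is *generalized well-posed* if the following holds. Whenever $x_j\in\Omega$, $s_j\in\operatorname{Eff}(F,\Omega)$, $0\le\varepsilon_j\to0$ and $F(x_j)\preceq F(s_j)+\varepsilon_je$, a subsequence of $\{x_j\}$ converges to an efficient point. We then say that $F$ is *well-posed on* $\Omega$.

Their *sequential* notion also allows perturbations of the data. We need only one of its consequences: if $F_j\to F$ uniformly and $x\in\operatorname{Eff}(F_j,\Omega)$ for all $j$, then $x\in\operatorname{Eff}(F,\Omega)$.

The next fact is implicit in the proof of their Theorem 4.

**Lemma 1** *An objective $F$ is well-posed on $\Omega$ if and only if $\operatorname{Eff}(F,\Omega)$ is closed.*

*Proof* For necessity, take $x_j=s_j$ in Definition 1. For sufficiency, pass to subsequences $x_j\to x$ and $s_j\to s\in\operatorname{Eff}(F,\Omega)$. Then $F(x)\preceq F(s)$, so $F(x)\sim F(s)$ and $x$ is efficient. □

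**Definition 2** A compact set $\Omega$ satisfies the *tangency condition* (TC) if, for every nonisolated $x\in\Omega$, there is a unit vector $v$ with $\operatorname{dist}(x+tv,\Omega)=o(t)$ as $t\downarrow0$.

**Remark 1**

(a) Compact star-shaped sets satisfy (TC). They include $\Omega(f)$ under the assumptions of Duy and Long (2023, Theorem 8): each $f(\cdot,t)$ is $K$-lower semicontinuous and generalized $K$-quasiconvex, and a Slater point exists. Indeed, $\Omega(f)$ is then closed and contains the segment from a Slater point to each feasible point.

(b) Compact semialgebraic subsets of $\mathbb R^n$ satisfy (TC). A nonisolated point of such a set is the starting point of a nonconstant analytic arc in it (Bochnak et al. 1998, Proposition 8.1.13). Finite unions of sets satisfying (TC) also satisfy it.

(c) Let $k_0\in\operatorname{int}K$. Every compact $\Omega\subset A$ equals $\Omega(f)$ for $f(x,t)=\operatorname{dist}(x,\Omega)k_0$. If $\Omega$ is convex, we may instead take $f=-k_0$ on $\Omega$ and $f=k_0$ elsewhere, which satisfies the assumptions in (a).

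A *modulus* is a continuous, concave, nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ that vanishes only at $0$. A map is *of class* $\omega$ if its increments are bounded by a constant multiple of $\omega(\|x-y\|)$. The ratio $\omega(t)/t$ is nonincreasing, so either
$$\lim_{t\downarrow0}\omega(t)/t=\infty,\tag{2}$$
or the maps of class $\omega$ on $A$ are exactly the Lipschitz maps. For instance, (2) holds if $\omega(t)=t(1-\log t)$ near $0$. Maps of this class are Hölder continuous with every exponent below one.

## 3 Well-posedness of (SISP) under all convex constraints

We modify the objective so that its values are totally ordered near each point of an open set. We then lower the values on this set so much that every other nonisolated feasible point is strictly dominated.

The first modification is a higher-dimensional analogue of composition with the Cantor function. It uses a periodic family of obstacles that blocks every unit segment, reminiscent of the dense forests studied by Solomon and Weiss (2016).

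**Lemma 2** *There are $\lambda\ge2$, $r\in(0,1]$ and $\lambda$-Lipschitz maps $P:\mathbb R^n\to\mathbb R^n$ and $b:\mathbb R^n\to[0,1]$ such that*

(a) *$\|P(x)-x\|\le\lambda$ for all $x$;*

(b) *if $b(x)>0$, then $P$ is constant on $B[x,r]$;*

(c) *every segment of length one contains a point $z$ with $b=1$ on $B[z,r]$.*

*Proof* Define the Lipschitz functions
$$\varphi_i(x)=x_i+\operatorname{dist}(x,\mathbb Z^n)^2,\qquad \psi(x)=\min_{1\le i\le n}\operatorname{dist}(\varphi_i(x),\mathbb Z).$$
At each point of a given unit segment, $\varphi_i$ agrees with one of finitely many functions $x_i+\|x-p\|^2$, $p\in\mathbb Z^n$. Along the segment, these are polynomials of degree exactly two. Hence $\varphi_i$ is an integer at only finitely many points of the segment, and the maximum of $\psi$ on it is positive.

This maximum depends continuously on the segment, and $\psi$ is $\mathbb Z^n$-periodic. By compactness, the maximum is always at least $4\eta$ for some fixed $\eta\in(0,1/8]$.

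Let $\chi:\mathbb R\to\mathbb R$ be the continuous function that equals $j$ on $[j+\eta,j+1-\eta]$ for each $j\in\mathbb Z$ and is affine on the remaining intervals. Put
$$P=(\chi\circ\varphi_1,\dots,\chi\circ\varphi_n),\qquad b=\min\{1,\max\{0,\psi/\eta-2\}\}.$$
Choose $r$ so that $|\varphi_i(x)-\varphi_i(x')|\le\eta$ for all $i$ whenever $\|x-x'\|\le r$. If $b(x)>0$, then $\psi(x)>2\eta$, which gives (b). If $\psi(z)\ge4\eta$, then $\psi\ge3\eta$ on $B[z,r]$, which gives (c). Finally, (a) and the Lipschitz bounds hold for large $\lambda$. □

**Theorem 3** *Let $A\subset\mathbb R^n$, let $F_0$ be a Lipschitz objective, let $\omega$ satisfy (2) and let $\varepsilon>0$. There are $\pi:A\to A$ and $h:A\to[0,\varepsilon]$ with*
$$\|\pi(x)-x\|\le\varepsilon,\qquad \|\pi(x)-\pi(y)\|\le\|x-y\|+\varepsilon\omega(\|x-y\|),\qquad |h(x)-h(y)|\le\varepsilon\omega(\|x-y\|),$$
*such that the objective*
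$$F(x)=F_0(\pi(x))-h(x)e$$
*has the following property. For every compact $\Omega\subset A$ satisfying* (TC), *$F$ takes finitely many values on $\operatorname{Eff}(F,\Omega)$ and is well-posed on $\Omega$.*

*Proof* The proof has four steps.

*Step 1. We construct $\pi$ and $h$.* Let $L>0$ be a Lipschitz constant of $F_0$, and put $M_k=(2+4L)\lambda^{k+1}$. By (2), we can choose $\delta_k>0$, $k\ge1$, with
$$M_k\delta_k\le2^{-k}\varepsilon,\qquad 2M_k\delta_k\le2^{-k}\varepsilon\,\omega(\delta_k),\qquad 4\lambda\delta_{k+1}\le r\delta_k.$$
Define
$$P_k(x)=\delta_kP(x/\delta_k),\qquad \Pi_k=P_1\circ\dots\circ P_k,\qquad h_k(x)=4L\lambda^k\delta_k\,b(x/\delta_k),$$
with $\Pi_0$ the identity. The map $P_k$ moves points by at most $\lambda\delta_k$, and $\Pi_k$ is $\lambda^k$-Lipschitz. Thus both $\Pi_k-\Pi_{k-1}$ and $h_k$ are $M_k$-Lipschitz and bounded by $M_k\delta_k$. Their increments at distance $t$ are at most
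$$M_k\min\{t,2\delta_k\}\le\frac{2M_k\delta_k}{\omega(\delta_k)}\,\omega(t)\le2^{-k}\varepsilon\,\omega(t).$$
Consequently, $\Pi=\lim\Pi_k$ and $h=\sum_kh_k$ exist as uniform limits. Let $\pi$ be $\Pi$ followed by the metric projection onto $A$. This projection is nonexpansive and fixes $A$, so the stated estimates hold.

*Step 2. We show that $\pi$ is constant near every point at which $h>0$.* For $j>k$, the map $P_{k+1}\circ\dots\circ P_j$ moves points by at most
$$\lambda\sum_{i>k}\delta_i\le r\delta_k/2.\tag{3}$$
If $h(x)>0$, then $b(x/\delta_k)>0$ for some $k$, so $P_k$ is constant on $B[x,r\delta_k]$. By (3), every $\Pi_j$ with $j\ge k$ equals $\Pi_k(x)$ on $B[x,r\delta_k/2]$. The same is then true of $\Pi$.

Estimate (3) also gives $\|\Pi-\Pi_k\|\le\lambda^k\delta_k/2$ everywhere, for every $k$. Hence
$$\|z-x\|\le2\delta_k\ \Longrightarrow\ \|\pi(z)-\pi(x)\|\le3\lambda^k\delta_k.\tag{4}$$

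*Step 3. We show that a nonisolated point $x\in\Omega$ with $h(x)=0$ is not weakly efficient.* Let $v$ be given by (TC). For large $k$, every point of the segment $[x,x+\delta_kv]$ is within $r\delta_k$ of $\Omega$. Lemma 2(c) therefore yields $z\in\Omega$ with $\|z-x\|\le2\delta_k$ and $b(z/\delta_k)=1$. Thus $h(z)\ge4L\lambda^k\delta_k$. From (1) and (4), we obtain
$$F(z)\preceq F_0(\pi(x))+3L\lambda^k\delta_ke-4L\lambda^k\delta_ke=F(x)-L\lambda^k\delta_ke\prec F(x).$$

*Step 4. We prove that there are finitely many efficient values.* The weakly efficient set is compact, since $\prec$ is open. By Step 3, each of its points is isolated in $\Omega$ or satisfies $h>0$. By Step 2, each therefore has a neighborhood in $\Omega$ on which all values of $F$ are translates of one set along $e$. Any two efficient points in such a neighborhood have the same value, for otherwise one would strictly dominate the other.

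Finitely many of these neighborhoods cover the weakly efficient set, so there are finitely many efficient values. Their preimage in $\Omega$ is closed and equals $\operatorname{Eff}(F,\Omega)$. Lemma 1 completes the proof. □

**Corollary 4** *Let $A$ be a compact convex subset of a Banach space, and let $\omega$ satisfy (2). Every objective $F_0$ is a uniform limit of objectives of class $\omega$, each of which is well-posed on all compact star-shaped subsets of $A$. In particular, each is well-posed for all constraints described in Remark 1(a).*

*If $\mathbb X=\mathbb R^n$, the approximations can be taken well-posed on all compact subsets satisfying* (TC), *and single-valued if $F_0$ is.*

*Proof* Fix $\varepsilon>0$. Choose $\delta>0$ such that $H(F_0(z),F_0(z'))\le\varepsilon$ whenever $\|z-z'\|<\delta$. The set $\{a\in A-A:\|a\|\ge\delta\}$ is compact and omits $0$. Hence there are a continuous linear map $S:\mathbb X\to\mathbb R^n$, for some $n$, and $\rho>0$ such that $\|Sa\|>2\rho$ on this set. If $\mathbb X=\mathbb R^n$, take $S$ to be the identity.

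For $p\in S(A)$, define the compact set
$$F_1(p)=\bigcup\Big\{F_0(z)+\varepsilon\big(1-\|Sz-p\|/\rho\big)\mathbb B:\ z\in A,\ \|Sz-p\|\le\rho\Big\}.$$
Then $F_0(x)\subset F_1(Sx)\subset F_0(x)+2\varepsilon\mathbb B$.

To see that $F_1$ is Lipschitz, let $p,p'\in S(A)$ with $\|p-p'\|\le\rho$, and put $t=\varepsilon\|p-p'\|/\rho$. Consider a member $F_0(z)+s\mathbb B$ of the union defining $F_1(p)$.

- If $s\ge t$, then $F_0(z)+(s-t)\mathbb B\subset F_1(p')$.
- If $s<t$, choose $z'\in A$ with $Sz'=p'$. Then $F_0(z)\subset F_0(z')+\varepsilon\mathbb B\subset F_1(p')$.

Thus $F_1(p)\subset F_1(p')+t\mathbb B$. As $S(A)$ is convex, $F_1$ is $(\varepsilon/\rho)$-Lipschitz.

Theorem 3 gives an arbitrarily close approximation $F_2$ of $F_1$ on $S(A)$. The map $F_2\circ S$ is of class $\omega$, and
$$\operatorname{Eff}(F_2\circ S,\Omega)=\Omega\cap S^{-1}\big(\operatorname{Eff}(F_2,S(\Omega))\big).$$
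Linear images of star-shaped sets are star-shaped, so Lemma 1 applies. For single-valued $F_0$ on $\mathbb R^n$, take a polynomial approximation as $F_1$. □

## 4 Limits of constraint-independent well-posedness of (SISP)

We first examine Lipschitz objectives on a domain $A\subset\mathbb R^n$ with nonempty interior. A vector $d$ is a *descent direction* at $x\in\operatorname{int}A$ if there is $c>0$ such that
$$x+sd\in A\quad\text{and}\quad F(x+sd)+cse\preceq F(x)\qquad(0\le s\le c).$$
Let $F$ be $L$-Lipschitz. By (1), the same relation holds with $c/2$ in place of the coefficient $c$ for all $d'$ with $\|d'-d\|\le c/(2L)$ and all small $s$, uniformly in $d'$. So the descent directions at $x$ form an open set.

We use the area formula (Evans and Gariepy 2015, Chap. 3): for a Lipschitz map $g$ between planes and a Borel set $E$,
$$\int_E|\det Dg|=\int\#\big(E\cap g^{-1}(q)\big)\,dq.$$

**Theorem 5** *Let $A\subset\mathbb R^n$ have nonempty interior, and let $F$ be a Lipschitz objective that is well-posed on every two-dimensional convex polygon in $A$. Let $\xi,\zeta\in C^*\setminus\{0\}$, $u=s_\xi\circ F$ and $w=s_\zeta\circ F$. For almost every $x\in\operatorname{int}A$ at which $F$ has a descent direction and $\nabla u(x),\nabla w(x)$ are linearly independent,*
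$$y\in A,\quad F(y)\prec F(x)\ \Longrightarrow\ \langle\nabla u(x),y-x\rangle\le0.\tag{5}$$

*Proof* Put $g=(u,w)$ and suppose that the conclusion fails.

*Step 1. We reduce the problem to a plane.* For $v,d\in\mathbb Q^n$, let $E(v,d)$ be the Borel set of points $x\in\operatorname{int}A$ at which $g$ is differentiable and

(i) $x+v\in\operatorname{int}A$, $F(x+v)\prec F(x)$ and $\langle\nabla u(x),v\rangle>0$;

(ii) $d$ is a descent direction;

(iii) $Dg(x)v$ and $Dg(x)d$ are linearly independent.

At a point that satisfies the hypotheses but violates (5), conditions (i) and (ii) define nonempty open sets of vectors, and (iii) defines a dense open set of pairs. So these sets cover the exceptional points, and some $E(v,d)$ has positive measure.

By Fubini's theorem, an affine plane $\Sigma$ parallel to $\Sigma_0=\operatorname{span}\{v,d\}$ meets $E(v,d)$ in a set $E$ of positive area. From now on we work in $\Sigma\cap A$.

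By the area formula, the values of $g$ with infinite fibers form a null set. By the same formula and (iii), the preimage of this null set meets $E$ in a null set. We discard it, so that $g^{-1}(g(x))$ is finite for each $x\in E$.

*Step 2. We localize.* For $x\in E$, consider the pointed cone
$$\{z\in\Sigma_0:\langle\nabla u(x),z\rangle\le0,\ \langle\nabla w(x),z\rangle\le0\}.$$
For small $\mu>0$, the functional $\nabla u(x)+\mu\nabla w(x)$ is positive at $v$ and negative at the nonzero points of this cone. Both properties are stable under small perturbations. We can therefore choose two independent functionals $\sigma_1,\sigma_2$ on $\Sigma_0$ with these properties from a fixed countable dense set.

On the unit vectors of the half-planes $\{\sigma_i\ge0\}$, the larger of the two derivatives of $u$ and $w$ has a positive minimum. Hence, for some rational $\rho>0$,
$$0<\|z-x\|\le\rho,\quad \sigma_i(z-x)\ge0\text{ for some }i\ \Longrightarrow\ z\text{ does not dominate }x.\tag{6}$$
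For given $\sigma_1,\sigma_2,\rho$, the points $x$ violating (6) form an $F_\sigma$ set. So a single choice of $\sigma_1,\sigma_2,\rho$ works on a compact set $G\subset E$ of positive area.

Place the origin at a point of $G$ all of whose neighborhoods meet $G$ in positive area. The fiber $g^{-1}(g(0))$ is finite. After moving $v$ slightly within $\Sigma_0$, we thus have $g(sv)\ne g(0)$ for $0<s\le1$. We still have $v\in\operatorname{int}A$, $F(v)\prec F(0)$ and $\sigma_i(v)>0$, and $v,d$ remain independent. Put
$$R[s,t]=\{\alpha d+\beta v:|\alpha|\le\gamma,\ s\le\beta\le t\}.$$
Choose first $\tau\in(0,1)$ and then $\gamma>0$ so small that

- $R[-\tau,1]\subset A$ and $\operatorname{diam}R[-\tau,\tau]\le\rho$;
- $\sigma_1>0$, $\sigma_2>0$ and $g\ne g(0)$ on $R[\tau,1]$.

Intersect $G$ with a small closed neighborhood of $0$. Then $G\subset R[-\tau,\tau]$ and, for all $x\in G$, $y\in R[\tau,1]$ and $i=1,2$,
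$$F(v)\prec F(x),\qquad\sigma_i(y-x)>0,\qquad g(y)\ne g(x).\tag{7}$$
For $x\in G$, define
$$\theta(x)=\min\{t\in[\tau,1]:\text{some point of }R[\tau,t]\text{ dominates }x\}.$$
This function is well defined and lower semicontinuous. By (6) and (7), $\theta>\tau$.

*Step 3. We show that $\theta$ takes countably many values on each line $\sigma_i=\mathrm{const}$.* Fix $i$ and $x\in G$, and consider the polygon
$$\Omega=\{z\in R[-\tau,\theta(x)]:\sigma_i(z)\ge\sigma_i(x)\}.$$
It contains $R[\tau,\theta(x)]$, so one of its points dominates $x$. The domination is proper by (7), and hence $x$ is not efficient.

Now let $x'\in G$ satisfy $\sigma_i(x')=\sigma_i(x)$ and $\theta(x')>\theta(x)$. No other point of $\Omega\cap R[-\tau,\tau]$ dominates $x'$, by (6). No point of $R[\tau,\theta(x)]$ does so either. Thus $x'$ is efficient.

Since $\operatorname{Eff}(F,\Omega)$ is closed, such points $x'$ cannot accumulate at $x$. Every point of $G$ on the line is therefore a local maximizer of the restriction of $\theta$ to that line. A function on a separable metric space has only countably many local maximum values, which proves the claim.

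*Step 4. We reach a contradiction.* Let $G'$ consist of those $x\in G$ for which
$$\{x'\in G:\sigma_1(x')=\sigma_1(x),\ \theta(x')=\theta(x)\}$$
has positive length. This set is Borel by Fubini's theorem. By Step 3, $G\setminus G'$ is null on each line $\sigma_1=\mathrm{const}$, so $G'$ has positive area.

Some line $\sigma_2=\mathrm{const}$ meets $G'$ in positive length. By Step 3 again, $\theta$ equals a constant $t_0$ on a subset of positive length of this intersection. Fubini's theorem now shows that $G_0=\{x\in G:\theta(x)=t_0\}$ has positive area.

Let $x\in G_0$ be a density point. By (ii), there is an open planar sector with vertex $x$ whose points strictly dominate $x$. This sector contains some $x'\in G_0$.

A point $y\in R[\tau,t_0]$ dominates $x'$, so it strictly dominates $x$, as do all points near $y$. Since $t_0>\tau$, some of these points lie in $R[\tau,t]$ with $t<t_0$. This contradicts $\theta(x)=t_0$. □

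**Remark 2** For single-valued $F$, let $\xi$ and $\zeta$ range over a countable dense subset of $C^*\setminus\{0\}$. Theorem 5 then gives
$$F(y)\in F(x)-\operatorname{int}C\ \Longrightarrow\ DF(x)(y-x)\in-C$$
at almost every $x$ where $DF(x)$ has rank at least two and its range meets $\operatorname{int}C$. Thus, at such points, well-posedness on all polygons forces a condition of pseudoconvexity type.

We turn to arbitrary compact feasible sets, which Theorem 4 of Duy and Long (2023) allows. Interiors and boundaries are now taken relative to $A$. Put
$$U_y=\{x\in A:F(y)\preceq F(x)\}.$$
The *converse property* assumed in that theorem says precisely that $U_y\setminus\{y\}\subset\operatorname{int}U_y$ for every $y\in A$. The strong converse property assumed in their Theorem 8 implies it.

**Remark 3** Let $\dim A\ge2$. Under the converse property, $U_y\setminus\{y\}$ is open and closed in the connected set $A\setminus\{y\}$. Hence a point that dominates another point is ideal. This kind of connectedness argument goes back to Schmeidler (1971).

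We show that well-posedness itself forces a similar degeneracy.

**Lemma 6** *Suppose that $F$ is well-posed on every compact subset of $A$, and let $y\in A$.*

(a) *If $x\in\operatorname{bd}U_y$ and $F(x)\not\sim F(y)$, then $x$ has a neighborhood $N$ such that every point of $N\setminus U_y$ dominates $x$.*

(b) *Up to $\sim$, the map $F$ is constant on each connected subset of $\operatorname{bd}U_y$.*

*Proof* (a) Otherwise there are points $x_j\to x$ outside $U_y$ that do not dominate $x$. Nor does $x$ dominate $x_j$, since $y$ dominates $x$ but not $x_j$. Incomparability is an open relation, so we may pass to a pairwise incomparable subsequence.

In $\Omega=\{y,x,x_1,x_2,\dots\}$, all the $x_j$ are efficient and $x$ is not. This contradicts Lemma 1.

(b) Choose the neighborhoods in (a) from a countable base. Suppose that $x$ and $x'$ receive the same $N$. Each is a limit of points of $N\setminus U_y$, so each dominates the other. Thus $F$ has countably many equivalence classes of values on $\operatorname{bd}U_y$.

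Let $W\subset\operatorname{bd}U_y$ be connected and $x_0\in W$. The continuous function $x\mapsto H(F(x)-C,F(x_0)-C)$ takes countably many values on $W$, so it vanishes there. This means that $F(x)\sim F(x_0)$ on $W$. □

**Definition 3** A *wall* of $F$ is a closed connected set $W\subset A$ such that $A\setminus W$ is disconnected and $F$ is constant on $W$ up to $\sim$.

A compact convex set is a locally connected unicoherent continuum. Consequently, if a closed subset separates two of its points, then so does one component of that subset. This is the Phragmén–Brouwer property; see Kuratowski (1968, §57).

**Theorem 7** *For an objective without walls, the following assertions are equivalent.*

(a) *$F$ is well-posed on every compact subset of $A$.*

(b) *Every point that properly dominates another point is ideal.*

*In that case, $\operatorname{Eff}(F,\Omega)$ is the set of ideal points in $\Omega$ if this set is nonempty, and equals $\Omega$ otherwise.*

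*If $\dim A\ge2$ and distinct points have nonequivalent values, then $F$ has no walls, and* (a) *is equivalent to the converse property.*

*Proof* Assertion (b) gives the stated description of the efficient set. That set is closed, so (a) follows.

Assume (a). Let $Z$ be the set of points that are properly dominated by a nonideal point. Suppose that $x\in Z$, and let $y$ be such a dominating point.

Since $U_y\ne A$, the set $U_y$ has empty interior. Otherwise its boundary would separate two points, and one component of this boundary would be a wall by Lemma 6(b). By Lemma 6(a) and closedness of domination, $x$ has a neighborhood all of whose points dominate $x$.

Choose these neighborhoods from a countable base. Two points of $Z$ with the same neighborhood have equivalent values. So $Z$ is covered by countably many equivalence classes, each lying in a nowhere dense set $U_y$.

By Baire's theorem, there are points $x_j\notin Z$ converging to $x$. We may take them nonideal, because the ideal points form a closed set that omits $x$. The set $\Omega=\{y,x,x_1,x_2,\dots\}$ contains no ideal point. Hence every $x_j$ is efficient in $\Omega$, whereas $x$ is not. This contradicts Lemma 1 and proves (b).

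Under the final assumptions, a wall would be a single point, which cannot disconnect $A$. Domination between distinct points is then proper, so (b) implies the converse property. The reverse implication is Remark 3. □

A single example shows that the restrictions in Sect. 3 on the modulus, the feasible sets and the notion of well-posedness are needed.

**Example 1** Let $A\subset\mathbb R^n$ have dimension at least two. After an affine change of variables, $A$ contains the disc $D$ of radius $2$ centered at the origin of the $(x_1,x_2)$-plane.

Let $V\subset\mathbb R^l$ be a two-dimensional subspace containing $e$. The cone $C\cap V$ is generated by two independent vectors $c_1,c_2\in\operatorname{bd}C$. Supporting $C$ at these vectors gives $\xi_1,\xi_2\in C^*$ with $\langle\xi_i,c_j\rangle$ equal to $1$ for $i=j$ and to $0$ otherwise. Define the single-valued objective
$$F_0(x)=(x_1-\|x\|^2)\,c_1+(x_2-\|x\|^2)\,c_2.$$

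**Proposition 8** *In Example 1, there is $\varepsilon_0>0$ such that every objective $F$ with $\sup_DH(F,F_0)\le\varepsilon_0$ has the following properties.*

(a) *If $F$ is Lipschitz and single-valued with values in $V$, it is not well-posed on some convex polygon in $D$.*

(b) *$F$ is not well-posed on some compact subset of $D$.*

(c) *On some segment in $D$, there is a weakly efficient point that is not efficient, and the problem is not sequentially well-posed.*

*Proof* We restrict everything to $D$. Let $g=(u,w)=(s_{\xi_1}\circ F,s_{\xi_2}\circ F)$, and define $g_0$ in the same way from $F_0$. Then $\|g-g_0\|=O(\varepsilon_0)$, uniformly in $F$. Let $D'$ be the concentric disc of radius $1/4$.

(a) For small $\varepsilon_0$, we have $\|g(x)-x\|<3/16$ on the boundary circle of $D'$. By Brouwer's degree, $g(D')$ contains the open disc of radius $1/16$ about $0$. The area formula shows that $Dg$ is invertible on a subset of $D'$ of positive area.

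At each point $x$ of this subset, the solution of $Dg(x)d=-(1,1)$ is a descent direction. Both coordinates of $g_0$ are at least $-5/16$ on $D'$ and at most $-2$ on the boundary circle of $D$. Hence every $y$ on the latter circle strictly dominates $x$.

Choosing $y-x$ to be a positive multiple of $\nabla u(x)$ violates (5). The assertion follows from Theorem 5.

(b) Suppose the contrary, and apply Lemma 6 on the domain $D'$. For $x^\pm=\pm(1/8,1/8)$, we have
$$F_0(x^-)\prec F_0(0)\prec F_0(x^+).$$
So there are neighborhoods $N^\pm$ of $x^\pm$, independent of $F$, such that $N^+\subset U_0$ and $N^-\cap U_0=\emptyset$ for small $\varepsilon_0$. Take them open. Then $\operatorname{bd}U_0$ misses $N^\pm$, and one of its components $W$ separates $x^-$ from $x^+$.

By Lemma 6(b), $g$ is constant on $W$. Since
$$\|g_0(x)-g_0(x')\|\ge(1-1/\sqrt2)\,\|x-x'\|\qquad(x,x'\in D'),$$
it follows that $\operatorname{diam}W=O(\varepsilon_0)$.

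Fix two arcs in $D'$ from $x^-$ to $x^+$ that share only their endpoints. The set $W$ meets both arcs outside $N^-\cup N^+$. Its diameter is therefore at least a positive constant independent of $F$, which is impossible for small $\varepsilon_0$.

(c) Identify $(0,s)$ with $s$, so that $g_0(s)=(-s^2,s-s^2)$. Let $x$ minimize $u$ on $[0,1/2]$. For small $\varepsilon_0$, the point $x$ is close to $1/2$. Hence $-1$ dominates $x$, while $0$ does not.

Let $y<0$ be the largest point of $[-1,0]$ that dominates $x$. The domination is proper, since $w(y)\le O(\varepsilon_0)$ and $w(x)$ is close to $1/4$. No point of $\Omega=[y,1/2]$ strictly dominates $x$:

- on $[0,1/2]$, by the choice of $x$;
- on $(y,0]$, by the choice of $y$;
- at $y$, by openness of $\prec$.

So $x$ is weakly efficient but not efficient.

Now use the standard perturbation $F_j=F+j^{-1}\|\cdot-x\|e$; compare Rocca (2021, Theorem 4.1). If $z\ne x$ and $F_j(z)\preceq F_j(x)$, then $F(z)\prec F(x)$. Thus $x\in\operatorname{Eff}(F_j,\Omega)$ for every $j$, and sequential well-posedness fails. □

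By part (c), no condition that makes efficient and weakly efficient solutions coincide on all convex sets can yield Corollary 4. Part (a) identifies the exact regularity threshold.

**Corollary 9** *Let $A\subset\mathbb R^n$ have dimension at least two, and let $\omega$ be a modulus. The following assertions are equivalent.*

(a) *$\omega(t)/t\to\infty$ as $t\downarrow0$.*

(b) *For every Lipschitz objective $F_0$ and every $\varepsilon>0$, there are $\pi:A\to A$ and $h:A\to\mathbb R$ of class $\omega$, with $\|\pi(x)-x\|\le\varepsilon$ and $|h(x)|\le\varepsilon$ on $A$, such that $F_0\circ\pi-he$ is well-posed on all compact convex subsets of $A$.*

*Moreover, let $l=2$. The single-valued objectives of class $\omega$ that are well-posed on all compact convex subsets of $A$ are dense among the continuous maps $A\to\mathbb R^2$, in the uniform norm, if* (a) *holds. Otherwise they are nowhere dense.*

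*Proof* Theorem 3 shows that (a) implies (b), and Corollary 4 gives the density assertion.

If (a) fails, maps of class $\omega$ are Lipschitz. For $F_0$ as in Example 1, the map $F_0\circ\pi-he$ is then Lipschitz, takes its values in $V$, and is within $O(\varepsilon)$ of $F_0$. Proposition 8(a) shows that (b) fails.

Finally, let $l=2$ and let $G:A\to\mathbb R^2$ be continuous. Choose a small affine copy of $D$ in $A$, centered at $x_0$. By Tietze's theorem, an arbitrarily small uniform change makes $G$ equal to $G(x_0)+\delta F_0$ in the coordinates of this copy, for some $\delta>0$.

Efficient sets are unaffected by translations and positive scalings of the values. By Proposition 8(a), a neighborhood of the modified map contains no Lipschitz map that is well-posed on all compact convex sets. □

## 5 Conclusions

On a compact convex domain, the converse property can be replaced by a dense class of objectives, provided that the feasible sets are star-shaped or, in finite dimensions, satisfy the tangency condition. In dimension at least two, such a replacement is impossible for arbitrary compact feasible sets and for sequential well-posedness. For two criteria in finitely many variables, at least two, it is possible with a prescribed modulus of continuity exactly when that modulus is weaker than a Lipschitz bound.

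Theorem 5 says nothing about points without a descent direction. It therefore remains open whether Lipschitz objectives that are well-posed on all convex sets are dense when general set-valued maps, or three or more criteria, are allowed.

## References

- Anh LQ, Duy TQ, Hien DV (2020) Stability of efficient solutions to set optimization problems. J Glob Optim 78(3):563–580
- Bochnak J, Coste M, Roy MF (1998) Real algebraic geometry. Springer, Berlin
- Crespi GP, Dhingra M, Lalitha CS (2018) Pointwise and global well-posedness in set optimization: a direct approach. Ann Oper Res 269:149–166
- Duy TQ, Long VST (2023) On global well-posedness of semi-infinite set optimization problems. Comput Appl Math 42
- Evans LC, Gariepy RF (2015) Measure theory and fine properties of functions, revised edn. CRC Press, Boca Raton
- Gorno L, Rivello AT (2020) A maximum theorem for incomplete preferences. arXiv:2007.09781
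- Han Y, Huang NJ (2017) Well-posedness and stability of solutions for set optimization problems. Optimization 66(1):17–33
- Kuratowski K (1968) Topology, vol II. Academic Press, New York
- Kuroiwa D (1998) The natural criteria in set-valued optimization. RIMS Kokyuroku 1031:85–90
- Long XJ, Peng JW (2013) Generalized B-well-posedness for set optimization problems. J Optim Theory Appl 157(3):612–623
- Rocca M (2021) Genericity of well-posed vector optimization problems. arXiv:2106.00361
- Schmeidler D (1971) A condition for the completeness of partial preference relations. Econometrica 39:403–404
- Solomon Y, Weiss B (2016) Dense forests and Danzer sets. Ann Sci Éc Norm Supér 49:1053–1074
- Tykhonov AN (1966) On the stability of the functional optimization problem. USSR Comput Math Math Phys 6(4):28–33
- Xu YD, Li SJ (2014) Continuity of the solution set mappings to a parametric set optimization problem. Optim Lett 8(8):2315–2327
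- Zaslavski AJ (2006) A density result in vector optimization. Int J Math Math Sci 2006:29135
- Zhang WY, Li SJ, Teo KL (2009) Well-posedness for set optimization problems. Nonlinear Anal 71(9):3769–3778
- Zolezzi T (1996) Extended well-posedness of optimization problems. J Optim Theory Appl 91(1):257–266
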